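# A SHORT PROOF OF CONVERGENCE RATES FOR EMPIRICAL ESTIMATES IN STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková and Lachout (1992) found rates $N^{-\beta}$ for empirical estimates in stochastic programs with a bounded Lipschitz objective. The feasible set is either fixed and compact, or given by a joint chance constraint $P\{f(x)\le\xi\}\ge\alpha$. In the latter case $f$ vanishes at the origin and increases at least linearly, and $\xi$ has a density bounded above and away from zero on a box.

We give a short proof based on rounding. With high probability, a point feasible for either the true or the empirical chance constraint becomes feasible for both when it is rounded down to a grid and moved one further step down. Probabilities therefore have to be estimated only at the grid points. We obtain every $\beta<1/2$ for the optimal value, both for independent samples and for $\phi$-mixing samples with summable coefficients. Under the original convexity assumptions the same exponents hold for the squared error of the solution.

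**Key words:** stochastic programming, chance constraint, empirical estimate, convergence rate, $\phi$-mixing, rounding.

## 1. Introduction

Let $\xi$ be an $s$-dimensional random vector on a probability space $(\Omega,\mathcal S,P)$, and let $Z$ be the support of its law. We write $E_n$ for the $n$-dimensional Euclidean space and $E_n^+$ for its nonnegative orthant. Inequalities between vectors are componentwise. Given a continuous function $g$ on $E_n\times E_s$, put $G(x)=Eg(x,\xi)$. Two deterministic equivalents are considered.

**I.** Minimize $G$ over a nonempty compact set $X\subset E_n$.

**II.** For continuous functions $f_1,\dots,f_\ell$ on $E_n^+$, $\ell=s$, and $\alpha\in(0,1)$, minimize $G$ over

$$X(\alpha)=\{x\in E_n^+:\ p(x)\ge\alpha\},$$

where

$$p(x)=P\{\xi\in Z(x)\},\qquad Z(x)=\{z\in Z:\ f_i(x)\le z_i,\ i=1,\dots,\ell\}.$$

Let $\xi^1,\xi^2,\dots$ be observations, each distributed as $\xi$, and write $E_Nu(\xi)=N^{-1}\sum_{k=1}^Nu(\xi^k)$. The empirical problems are formed with

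$$G_N(x)=E_Ng(x,\xi),\qquad p_N(x)=E_N\mathbf 1_{Z(x)}(\xi),\qquad X_N(\alpha)=\{x\in E_n^+:\ p_N(x)\ge\alpha\}.$$

Put $K=K_N=X$ in problem I, and $K=X(\alpha)$, $K_N=X_N(\alpha)$ in problem II. Let

$$v=\inf_KG,\qquad v_N=\inf_{K_N}G_N,$$

and let $x^*$, $x_N$ be any corresponding minimizers. We ask for which $\beta>0$ the relations

$$P\{N^\beta|v_N-v|>t\}\to0\quad(N\to\infty),\tag{1}$$

$$P\{N^\beta\|x_N-x^*\|^2>t\}\to0\quad(N\to\infty)\tag{2}$$

hold for every $t>0$.

Kaňková and Lachout [7], building on [4, 5, 6], proved (1) under the assumptions recalled in Section 3, and (2) under additional convexity assumptions. The table compares their ranges with ours.

| Problem | Independent sample | $\phi$-mixing sample, $\sum\phi(k)<\infty$ | Here, both cases |
|---|---|---|---|
| I ([7, Theorem 3]) | $\beta<1/2$ | $\beta<1/(n+2)$ | $\beta<1/2$ |
| II ([7, Theorem 6]) | $\beta<1/(2\ell)$ | $\beta<1/((n+2)\ell)$ | $\beta<1/2$ |

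The principal result is the one for problem II. Its proof in [6, 7] encloses $X_N(\alpha)$ between $X(\alpha+t)$ and $X(\alpha-t)$, estimates the Hausdorff distances of these sets, and adds a uniform estimate of $G_N-G$.

The stability theory of Römisch and Schultz [13] and Henrion and Römisch [2] offers another route. It combines a perturbation theorem for the constraint with a bound on the distance between the true and the empirical law. For independent samples such bounds are of order $N^{-1/2}$, so we do not present the exponent $1/2$ as a new phenomenon. Rates of that order are also proved by empirical process methods in [9], for a fixed feasible set, and in [10], for expectation constraints other than chance constraints.

The aim of this paper is to replace the separate uniform and stability estimates for the constraint by one rounding step (Lemma 3). This step needs no uniform bound for the empirical distribution function, no estimate for the mapping $\alpha\mapsto X(\alpha)$, and no modulus of continuity of $p$ or $f_i$. The only result we quote without proof is the Azuma–Hoeffding inequality.

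The other ingredients are known. For problem I we use the classical argument with a finite net [4], [14, Chapter 5]. Lemma 1 is a form of Rio's Hoeffding inequality for dependent sequences [12], and Lemma 2 is a variant of the usual comparison of two minimization problems. Both are proved below. The closest earlier uses of grids for chance constraints that we know are [6] and Luedtke and Ahmed [8]. Those works compare feasible sets at different probability levels, whereas Lemma 3 keeps the level fixed and moves the point.

## 2. Some auxiliary definitions

Let $\mathcal F_k=\sigma(\xi^1,\dots,\xi^k)$, and let $\mathcal F_0$ be the trivial $\sigma$-algebra.

DEFINITION 1. *The sample is $\phi$-mixing if*

$$|P(A\cap B)-P(A)P(B)|\le\phi(j)P(A)$$

*whenever $k,j\ge1$, $A\in\mathcal F_k$ and $B\in\sigma(\xi^{k+j},\xi^{k+j+1},\dots)$.*

Our only assumption on the dependence is the following.

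**(S)** The sample is $\phi$-mixing and $\Gamma=1+2\sum_{j\ge1}\phi(j)<\infty$.

An independent sample satisfies (S) with $\phi=0$. The mixing condition of [7] also implies (S). It requires $\frac1N\sum_{j<N}(N-j)\phi(j)$ to stay bounded, and this quantity increases to $\sum_j\phi(j)$.

DEFINITION 2. *A function $H$ on a convex set is strongly convex with parameter $\rho>0$ if, for all $x,y$ in the set and $\lambda\in[0,1]$,*

$$H(\lambda x+(1-\lambda)y)\le\lambda H(x)+(1-\lambda)H(y)-\lambda(1-\lambda)\rho\|x-y\|^2.$$

DEFINITION 3 ([11]). *A law $\mu$ is logarithmically concave if $\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all nonempty compact convex sets $A,B$ and $\lambda\in(0,1)$.*

The symbol $X(\alpha,\delta)$ denotes the $\delta$-neighbourhood of $X(\alpha)$.

REMARK. Under the assumptions below, $K$ and $K_N$ are almost surely nonempty and compact, and $G$, $G_N$ are continuous on them. Hence minimizers exist. Our bounds hold for all minimizers at once on explicit events. If $x_N$ is not chosen measurably, (2) is to be read with outer probability.

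## 3. Main results

### a) Deterministic equivalent I

We begin with separable objectives, for which no Lipschitz condition is needed.

**Theorem 1.** *Let* (S) *hold and let $g(x,z)=\sum_{i=1}^{s_1}g_i^*(z)h_i^*(x)$, where $g_i^*$ and $h_i^*$ are bounded and continuous on $Z$ and $X$, respectively. Then* (1) *holds for every $\beta\in(0,1/2)$.*

*If moreover $X$ is convex and $G$ is strongly convex on $X$, then* (2) *holds for the same $\beta$.*

REMARK. For (2), Theorem 1 of [7] asks only that all $h_i^*$ be convex and one of them strongly convex. Its proof uses strong convexity of $G$, and the stated hypothesis is not sufficient. Take $X=[-1,1]$, an independent sample uniform on $[-1,1]$, and

$$g(x,z)=0\cdot x^2+x^4/4-zx.$$

Then $x^*=0$ and $x_N=(E_N\xi)^{1/3}$. Thus $N^{1/3}x_N^2=|\sqrt N E_N\xi|^{2/3}$, which does not tend to zero in probability. This correction does not affect Theorems 3 and 6 of [7].

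**Theorem 2.** *Let* (S) *hold, let $g$ be bounded on $X\times Z$, and let $g(\cdot,z)$ be Lipschitz on $X$ with a constant $L$ independent of $z\in Z$. Then* (1) *holds for every $\beta\in(0,1/2)$.*

*If moreover $X$ is convex and all $g(\cdot,z)$, $z\in Z$, are strongly convex on $X$ with a common parameter $\rho>0$, then* (2) *holds for the same $\beta$.*

### b) Deterministic equivalent II

Fix $\alpha\in(0,1)$ and $\delta>0$. The assumptions are numbered as in [7].

i) There is $\gamma_1>0$ such that, for every $i$, $f_i(0)=0$ and

$$f_i(x)-f_i(x')\ge\gamma_1\sum_{j=1}^n(x_j-x_j')\qquad\text{whenever } x\ge x'\ge0.$$

ii) $Z=\prod_{i=1}^\ell[0,c_i]$ with all $c_i>0$, and $\xi$ has a density whose values on $Z$ lie in $[\vartheta_1,\vartheta_2]$, where $0<\vartheta_1\le\vartheta_2<\infty$.

iii) $g$ is bounded on $E_n^+\times Z$, and $g(\cdot,z)$ is Lipschitz on $X(\alpha,\delta)$ with a constant $L$ independent of $z\in Z$.

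iv) Condition (S) holds.

v) All $g(\cdot,z)$, $z\in Z$, are strongly convex on $X(\alpha,\delta)$ with a common parameter $\rho>0$.

vi) The functions $f_i$ are convex.

vii) The law of $\xi$ is logarithmically concave.

The positivity of $\gamma_1$ is implicit in [7], whose bounds are proportional to $1/\gamma_1$. The upper Lipschitz condition i c) imposed there on the $f_i$ is not needed here.

**Theorem 3.** *Under* i–iv, *relation* (1) *holds for every $\beta\in(0,1/2)$. Under* i–vii, *relation* (2) *holds for the same $\beta$.*

All three theorems follow from one finite-sample statement, which is proved in the Appendix.

**Theorem 4.** *Let the assumptions of the first part of Theorem 1, 2 or 3 hold. Then there are constants $C,c,m_0>0$ with the following property. For all integers $N\ge1$ and $m\ge m_0$, outside an event of probability at most*

$$Cm^n\exp(-cN/m^2),$$

*we have $|v_N-v|\le C/m$. Under the assumptions of the second part of the same theorem we also have $\|x_N-x^*\|^2\le C/m$ outside this event.*

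*Proof of Theorems 1–3.* For large $N$ take

$$m=\Big\lfloor\sqrt{\frac{cN}{(n+2)\ln N}}\Big\rfloor .$$

Then $m_0\le m\le N$, so the exceptional probability is at most $CN^{-2}$. Since $N^\beta/m\to0$ for $\beta<1/2$, relations (1) and (2) follow. ∎

By the Borel–Cantelli lemma, the same choice of $m$ shows that the errors in Theorem 4 are almost surely $O(\sqrt{\ln N/N})$.

The range of $\beta$ in (1) cannot be enlarged. For $g(x,z)=z_1$ and an independent sample with $\xi_1$ bounded and nonconstant, the central limit theorem excludes $\beta=1/2$. We make no such claim for (2).

## 4. Appendix

We use the Azuma–Hoeffding inequality [1, 3]: if $D_1,\dots,D_N$ are martingale differences with $|D_k|\le\Gamma$, then

$$P\Big\{\Big|\sum_{k=1}^ND_k\Big|>N\varepsilon\Big\}\le2\exp\Big(-\frac{N\varepsilon^2}{2\Gamma^2}\Big),\qquad\varepsilon>0.\tag{3}$$

**Lemma 1.** *Let* (S) *hold, and let $u$ be a Borel function on $Z$ with values in an interval of length $d>0$. Then $P\{|E_Nu(\xi)-Eu(\xi)|>d\varepsilon\}$ is at most the right-hand side of* (3).

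*Proof.* We may assume $0\le u\le1$ and $d=1$. Put $Y_j=u(\xi^j)-Eu(\xi)$. For $k<j$ and $A\in\mathcal F_k$, apply Definition 1 to $B=\{u(\xi^j)>\tau\}$ and integrate over $\tau\in[0,1]$. This gives $|E(\mathbf 1_AY_j)|\le\phi(j-k)P(A)$. Hence, with $\phi(0)=1$,

$$|E(Y_j\mid\mathcal F_k)|\le\phi(j-k)\quad\text{a.s.},\qquad0\le k\le j.$$

The martingale differences

$$D_k=\sum_{j=k}^N\big[E(Y_j\mid\mathcal F_k)-E(Y_j\mid\mathcal F_{k-1})\big]$$

have sum $Y_1+\dots+Y_N$ and satisfy $|D_k|\le\sum_{i\ge0}(\phi(i)+\phi(i+1))=\Gamma$. Now apply (3). ∎

The remaining two lemmas are deterministic.

**Lemma 2.** *Suppose that for every $x\in K\cup K_N$ there is $b\in K\cap K_N$ with*

$$\|x-b\|\le r,\qquad G_N(b)\le G(x)+\eta,\qquad G(b)\le G_N(x)+\eta.\tag{4}$$

*Then $|v_N-v|\le\eta$. If moreover $K$ is convex and $G$ is strongly convex on $K$ with parameter $\rho$, then $\|x_N-x^*\|\le r+2\sqrt{\eta/\rho}$.*

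*Proof.* For $x\in K$ we have $v_N\le G_N(b)\le G(x)+\eta$. Thus $v_N\le v+\eta$, and symmetrically $v\le v_N+\eta$.

Now let $b$ correspond to $x=x_N$. Then $G(b)\le v_N+\eta\le v+2\eta$, and so

$$v\le G\Big(\frac{b+x^*}2\Big)\le v+\eta-\frac\rho4\|b-x^*\|^2.$$

Hence $\|b-x^*\|\le2\sqrt{\eta/\rho}$, and the triangle inequality completes the proof. ∎

**Lemma 3 (rounding).** *Assume* i *and* ii. *For an integer $m\ge1$ put*

$$h=\frac{c_1}{\gamma_1m},\qquad Q=\{0,h,\dots,mh\}^n,\qquad\kappa=\frac{\vartheta_1}{\vartheta_2m},\qquad\varepsilon=\frac{\alpha\kappa}3.$$

*Suppose that $\xi^1,\dots,\xi^N\in Z$ and that $|p_N-p|\le\varepsilon$ on $Q$. Then every $x\in X(\alpha)\cup X_N(\alpha)$ lies within distance $2h\sqrt n$ of a point $b\in Q\cap X(\alpha)\cap X_N(\alpha)$.*

*Proof.* The set $Z(x)$ is nonempty, so $\gamma_1\sum_jx_j\le f_1(x)\le c_1$ and $x\in[0,mh]^n$. Round down, and then go one step further:

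$$a_j=h\lfloor x_j/h\rfloor,\qquad b_j=\max(a_j-h,0).$$

Then $a,b\in Q$ and $\|x-b\|\le2h\sqrt n$. If $a=0$, then $b=0$ and $p(b)=p_N(b)=1$, so we are done.

Let $a\ne0$. Since $a\le x$, we have $Z(a)\supset Z(x)$, so at least one of $p(a)$, $p_N(a)$ is at least $\alpha$. As $\kappa\le1$, in either case

$$p(a)\ge\alpha-\varepsilon\ge2\alpha/3.$$

The box $Z(b)=\prod_i[f_i(b),c_i]$ contains the box $Z(a)=\prod_i[f_i(a),c_i]$. Its first edge is longer by $f_1(a)-f_1(b)\ge\gamma_1h=c_1/m$, while the first edge of $Z(a)$ has length at most $c_1$. So its volume exceeds that of $Z(a)$ by at least $\operatorname{vol}Z(a)/m$. By ii,

$$p(b)-p(a)\ \ge\ \frac{\vartheta_1}m\operatorname{vol}Z(a)\ \ge\ \kappa\,p(a)\ \ge\ 2\varepsilon.$$

Therefore $p(b)\ge\alpha+\varepsilon$, and consequently $p_N(b)\ge\alpha$. ∎

*Proof of Theorem 4.* We discard the null event on which some $\xi^k\notin Z$. In each case we apply Lemma 1 to at most a constant times $m^n$ functions, with $\varepsilon$ a fixed multiple of $1/m$. The union of the exceptional events then has probability at most $Cm^n\exp(-cN/m^2)$. By Lemma 2, it suffices to check (4) outside this union, with $r$ and $\eta$ at most a constant times $1/m$.

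*The case of Theorem 1.* Let $M>0$ bound all $|g_i^*|$ and $|h_i^*|$. Apply Lemma 1 to the $g_i^*$ with $\varepsilon=1/m$. Then (4) holds with $b=x$, $r=0$ and $\eta=2s_1M^2\varepsilon$.

*The case of Theorem 2.* Let $M>0$ bound $|g|$. Enclose $X$ in a cube of side $R$ and divide the cube into $m^n$ equal cubes. Choose a point $b\in X$ in each small cube that meets $X$, and apply Lemma 1 to the functions $g(b,\cdot)$ with $\varepsilon=1/m$. Since $G$ and $G_N$ are $L$-Lipschitz, (4) holds with $r=R\sqrt n/m$ and $\eta=Lr+2M\varepsilon$.

*The case of Theorem 3.* Let $M>0$ bound $|g|$, and take $h,Q,\varepsilon$ from Lemma 3. Choose $m_0$ so that $r=2h\sqrt n<\delta$ for $m\ge m_0$. Apply Lemma 1 to the $2(m+1)^n$ functions $\mathbf 1_{Z(q)}$ and $g(q,\cdot)$, $q\in Q$. This gives

$$|p_N-p|\le\varepsilon\quad\text{and}\quad|G_N-G|\le2M\varepsilon\qquad\text{on }Q.$$

For $x\in K\cup K_N$, Lemma 3 supplies $b\in Q\cap K\cap K_N$ with $\|x-b\|\le r$. Both points lie in $X(\alpha,\delta)$, where $G$ and $G_N$ are $L$-Lipschitz. Hence (4) holds with $\eta=Lr+2M\varepsilon$.

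It remains to check the convexity required in the second part of Lemma 2. Strong convexity of $G$ is assumed in Theorem 1, and in Theorems 2 and 3 it follows by taking expectations. The set $X$ is convex by assumption. Finally, vi gives

$$\lambda Z(x)+(1-\lambda)Z(y)\subset Z(\lambda x+(1-\lambda)y).$$

By vii, $p(\lambda x+(1-\lambda)y)\ge p(x)^\lambda p(y)^{1-\lambda}\ge\alpha$ for $x,y\in X(\alpha)$, so $X(\alpha)$ is convex. ∎

## 5. Conclusion

Theorems 2 and 3 contain Theorems 3 and 6 of [7] and extend all their ranges to $\beta<1/2$. Theorem 1 recovers the separable case, with a necessary correction to the hypothesis for solutions. Theorem 4 takes the place of the intermediate inequalities of [7], whose particular constants we have not reproduced.

Under assumptions i–iv, estimating the feasible set costs nothing in the exponent. One grid step raises the probability of the constraint by an amount proportional to the mesh, and this absorbs the sampling error.
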